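# Minimum Average Error and Optimal Penalty in Counting Random Coherent and Noncoherent Sources with a Uniform Linear Array

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the probability of miscounting sources can decrease with the number $M$ of snapshots. The array is uniform and linear with a fixed number $N$ of sensors, and signals and noise are Gaussian. The directions, the noise power, and a signal covariance of any prescribed rank are drawn from positive analytic priors on compact sets. No minimum separation or source power is assumed.

For the decision between $k-1$ and $k<N$ sources, with $k-1$ below the Wax–Ziskind bound, the smallest average error of any detector is $M^{-\beta/2+o(1)}$. The exponent $\beta\in[2/3,1]$ is an explicit function of $N$, $k$, and the rank. The best penalty for this decision is $(\beta/2+o(1))\log M$, and the MDL penalty needs asymptotically $2k/\beta$ times as many snapshots for the same error. When the count ranges over $0,\dots,K$, with $3\le K<N$ and $K-1$ below the same bound, the smallest error is $M^{-1/3+o(1)}$ for every rank. Otherwise it does not tend to zero.

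## I. Introduction

Sources are usually counted by adding a penalty to a maximized likelihood. The AIC and MDL penalties were first applied to sample eigenvalues [2], [3], and later to a likelihood that accommodates coherent signals [4]. The Bayesian predictive density (BPD) criterion [1] starts from the posterior probability of the count and arrives at an intermediate penalty. Its authors argue that MDL penalizes too heavily, and that the penalty should fall when sensors are removed.

Two questions underlie that work. How small can the average probability of a wrong count be? Which penalty makes it smallest? Consistency results [3], [5] do not answer them, since a wide range of penalties is consistent. Neither do analyses at a fixed scene [6] or designs that control overestimation [7], since the scenes that cause the average error change with $M$. For regular hypotheses the answer goes back to Rubin and Sethuraman [8], whose balancing of the two errors we follow. The array model, however, is singular wherever sources approach each other. Singular learning theory [9], [10] describes the marginal likelihood at a fixed true distribution, which is a different quantity.

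The closest results concern deterministic amplitudes. Liu and Zhang [11] found the worst-case resolution exponent $2k-2$ for counting $k$ sources. He, Liu, and Wang [12] showed how relative phase improves it for two sources. Wen, Lu, Jiang, and Chui [13] found the Bayes localization risk for one cluster with random phases, comparable gaps, and amplitudes bounded below. Two ideas used here appear in [13]: comparing real location parameters with complex moment equations, and proving lower bounds by moment matching that respects the prior. Their rule for selecting the count uses the worst-case exponent.

In this paper both questions are answered for the stochastic model, for every number of sensors and every rank. The main difficulty is that the average includes arbitrary hierarchies of clusters, together with weak and nearly coherent sources.

Section II states the model. Section III gives the theorems and derives them from two geometric propositions, which are proved in the appendices. Section IV compares the criteria, and Section V concludes.

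## II. Problem Formulation

The snapshots $y_1,\dots,y_M\in\mathbb C^N$ are independent, zero-mean, circular Gaussian vectors. Under the hypothesis $H_k$, $0\le k<N$, their covariance is
$$\Sigma=\sigma^2I+A,\qquad A=D(\theta)SD(\theta)^H,\tag{1}$$
where $D(\theta)$ has the $k$ columns $d(\theta_l)=(1,e^{i\theta_l},\dots,e^{i(N-1)\theta_l})^T$.

Fix an integer $r_0\ge1$. Under $H_k$ put $r=\min(r_0,k)$ and $S=BB^H$ with $B\in\mathbb C^{k\times r}$. Rank one means fully coherent sources. Rank $k$ means noncoherent sources with random correlations; priors concentrated on diagonal $S$ are not treated.

The scene $(\theta,B,\sigma^2)$ is drawn once from a prior $\pi_k$ on
$$\Theta^k\times\{\|B\|_F\le B_{\max}\}\times[v_1,v_2].$$
Here $\Theta$ is a closed interval of length in $(0,2\pi]$, and $0<v_1<v_2$. The density is positive and real analytic on a neighborhood of this set. Uniform and truncated Gaussian priors qualify.

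Let $\hat\Sigma$ be the sample covariance, with $M\ge N$. Let $\mathcal C_m$ be the closure, among positive definite matrices, of the covariances (1) with $m$ directions in $\Theta$, any $S\succeq0$, and any $\sigma^2>0$. Put
$$Q_m(\Sigma)=\min_{\Sigma'\in\mathcal C_m}\mathrm{KL}(\Sigma,\Sigma'),\qquad \mathrm{KL}(\Sigma,\Sigma')=\operatorname{tr}(\Sigma'^{-1}\Sigma)-\log\det(\Sigma'^{-1}\Sigma)-N.$$
The penalized maximum likelihood count is
$$\hat k=\arg\min_m\{MQ_m(\hat\Sigma)+T(m)\}.\tag{2}$$
Between $k-1$ and $k$, it selects $k$ when
$$\Lambda:=M\{Q_{k-1}(\hat\Sigma)-Q_k(\hat\Sigma)\}>\tau:=T(k)-T(k-1).\tag{3}$$

The data term of [1], [4] allows any Hermitian $S$ in $\mathcal C_m$. Our proofs also cover this relaxed version when $N$ is at least twice the largest count considered. In both versions, if $\Sigma$ is a true covariance with at most $k$ sources and $\Sigma'=\sigma'^2I+A'$ is a candidate with $k-1$ sources, then in operator norm
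$$\|A-A'\|\le2\|\Sigma-\Sigma'\|.\tag{4}$$
Indeed, $|\sigma^2-\sigma'^2|\le\|\Sigma-\Sigma'\|$. In the first version the noise powers are the smallest eigenvalues, and in the second $A-A'$ is singular.

Throughout, $M\to\infty$ with $N$ and the priors fixed. Constants in $\lesssim$ may depend on these and on auxiliary exponents, but never on the scene or on $M$.

## III. Minimum Error and Optimal Penalty

### A. Main results

Fix $1\le k<N$ and put $n=N-k+1$. The condition
$$k-1<2rn\tag{5}$$
says that $k-1$ is below the Wax–Ziskind bound $2rN/(2r+1)$ [14]. Define
$$Y_m=\{(a,b)\in\mathbb Z^2:0\le a<n,\ 0\le b<r,\ a+b<m\},\qquad c_m=2|Y_m|.$$
Under (5), let $j$ be the largest integer with $c_j\le k-1$, and set
$$h=\begin{cases}k-2,&\text{if }c_{j+1}=k\text{ and }1\le j<n,\\k-1,&\text{otherwise,}\end{cases}\qquad \rho=\frac jh,\qquad \boxed{\beta=\frac1{1+\rho}}\tag{6}$$
with $\rho=0$ when $j=0$. Since $2j\le c_j\le h$, we have $2/3\le\beta\le1$. For $k\le2$, $\beta=1$. For $k=3$, $\beta=2/3$ whatever $N$ and $r$ are.

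**Theorem 1.** *Let $H_{k-1}$ and $H_k$ be equally likely, and let $P^*(M)$ be the smallest average error probability of any detector. If (5) holds, then*
$$M^{-\beta/2}\lesssim P^*(M)\le M^{-\beta/2+o(1)}.$$
*If (5) fails, then $\inf_MP^*(M)>0$.*

**Theorem 2.** *Assume (5), and let $e(M,\tau)$ be the average error probability of the test (3) in the same problem. There are $C_0>0$ and an integer $m_0\ge0$ such that, for $\tau_M\sim\alpha\log M$,*
$$e(M,\tau_M)\sim C_0\Big(\frac{\alpha\log M}{M}\Big)^{\beta/2}(\log M)^{m_0}\qquad\text{if }\alpha>\beta/2,\tag{7}$$
*while $e(M,\tau_M)=M^{-\alpha+o(1)}$ if $0<\alpha<\beta/2$. Moreover, $\inf_\tau e(M,\tau)$ is asymptotic to the right side of (7) at $\alpha=\beta/2$. Every deterministic sequence of thresholds that attains this infimum asymptotically satisfies*
$$\tau_M\sim\frac\beta2\log M.\tag{8}$$

**Theorem 3.** *Let $H_0,\dots,H_K$ have fixed positive probabilities, where $3\le K<N$. If (5) holds for $k=K$, the smallest average error probability is $M^{-1/3+o(1)}$. This exponent is attained by (2) whenever all increments of $T$ lie between $\frac13\log M$ and $O(\log M)$. If (5) fails for $k=K$, the smallest error is bounded away from zero.*

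### B. Two geometric propositions

The first proposition bounds the probability that $k$ sources resemble $k-1$ sources. The second shows that the bound is sharp, and that the resembling scenes are sufficiently likely under both priors.

**Proposition 1.** *Under (5), for every $0<s<\beta$,*
$$\pi_k\{\operatorname{dist}(\Sigma,\mathcal C_{k-1})\le\varepsilon\}\lesssim\varepsilon^s.$$

**Proposition 2.** *Under (5), for every small $\varepsilon$ there is a random pair $(\Sigma,\Sigma')$ with $\|\Sigma-\Sigma'\|\le\varepsilon$ whose marginal laws are at most $C\varepsilon^{-\beta}$ times the laws of the covariance under $\pi_k$ and $\pi_{k-1}$, respectively. If (5) fails, there is such a pair with $\Sigma=\Sigma'$ and a constant in place of $C\varepsilon^{-\beta}$.*

Formula (6) has the following meaning. A cluster of $h+1$ sources of width $\delta$ has probability of order $\delta^h$. Fitting it with $h$ sources leaves $h$ free real directions. These can be used to cancel $j$ further orders of the covariance error, leaving $\delta^{h+j}$.

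### C. Proof of Theorems 1 and 3

Write $\|E\|_\Sigma=\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F$ and $\xi=\sqrt M\|\hat\Sigma-\Sigma\|_\Sigma$. The law of $\xi$ does not depend on the scene. Bernstein's inequality, applied to a finite net of unit Hermitian matrices, gives for each $\gamma>0$ and large $M$
$$P(\xi>x)\lesssim e^{-(1-\gamma)x^2/2},\qquad0\le x\le M^{1/4}.\tag{9}$$
In particular, the event $\Omega=\{\xi\le2\sqrt{\log M}\}$ fails with probability $o(1/M)$. Uniformly over the scenes,
$$\mathrm{KL}(\Sigma_1,\Sigma_2)=(\tfrac12+o(1))\|\Sigma_1-\Sigma_2\|_\Sigma^2\tag{10}$$
when $\Sigma_1\to\Sigma$ and either side tends to zero.

Suppose that all penalty increments lie between $\alpha\log M$ and $O(\log M)$. Overestimation requires $M\,\mathrm{KL}(\hat\Sigma,\Sigma)\ge\alpha\log M$. By (9) and (10),
$$P(\text{overestimation})\le M^{-\alpha+o(1)}.\tag{11}$$
Under $H_k$ and on $\Omega$, underestimation requires $MQ_{k-1}(\hat\Sigma)=O(\log M)$, because the models are nested. Hence $\operatorname{dist}(\Sigma,\mathcal C_{k-1})\lesssim\sqrt{\log M/M}$. By Proposition 1 this has probability at most $M^{-\beta/2+o(1)}$. Taking $\alpha=1$ proves the upper bound in Theorem 1.

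For the lower bound, apply Proposition 2 with $\varepsilon=cM^{-1/2}$ and $c$ small. By (10) and Pinsker's inequality, the data laws under $\Sigma$ and $\Sigma'$ are within $1/2$ in total variation. The two conditional errors of any detector therefore sum to at least $1/2$. Averaging over the pair gives $P^*(M)\gtrsim\varepsilon^\beta$. When (5) fails, the same argument gives a positive constant.

For Theorem 3, condition (5) at $K$ implies (5) at every smaller positive count, and each $\beta$ is at least $2/3$. This gives the upper bound. The lower bounds follow from Theorem 1 with $k=3$ and with $k=K$. Q.E.D.

### D. Proof of Theorem 2

*Misses.* Put $W(t)=\pi_k\{Q_{k-1}(\Sigma)\le t\}$. The two propositions give $W(t)=t^{\beta/2+o(1)}$ as $t\downarrow0$.

We use the theorem of Comte, Lion, and Rolin [15]: the volume of the fibers of a bounded globally subanalytic family is a polynomial in subanalytic functions of the parameter and their logarithms. Here the family is
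$$\{(\text{scene},u):0\le u\le\text{prior density},\ Q_{k-1}(\Sigma)\le t\},\qquad0\le t\le1.$$
It is the projection of a compact semianalytic set, since $\mathcal C_{k-1}$ is semialgebraic and the candidates $\Sigma'$ stay in a compact set of positive definite matrices. Subanalytic functions of one variable have Puiseux expansions. Therefore
$$W(t)\sim2C_0t^{\beta/2}|\log t|^{m_0}.\tag{12}$$

Let $x=\sqrt{2\alpha\log M}$ and $d=\sqrt{2MQ_{k-1}(\Sigma)}$. On $\Omega$, a miss forces $d=O(x)$. In that range, (10) gives uniformly
$$\Big|\sqrt{2MQ_{k-1}(\hat\Sigma)}-d\Big|\le\xi+o(x),\qquad\sqrt{2MQ_k(\hat\Sigma)}\le\xi+o(x).$$
Thus $d\le x-\xi-o(x)$ implies a miss, and a miss implies $d\le x+2\xi+o(x)$. The ratio $\xi/x$ is independent of the scene, is bounded on $\Omega$, and tends to zero in probability. By (12), for every $\alpha>0$,
$$P(\Lambda\le\alpha\log M\mid H_k)\sim W(\alpha\log M/M).\tag{13}$$

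*False alarms.* We show that (11) is sharp:
$$P(\Lambda>\alpha\log M\mid H_{k-1})=M^{-\alpha+o(1)}.\tag{14}$$
It suffices to find, for $\pi_{k-1}$-almost every $\Sigma_0$, a curve $\Sigma_t=\Sigma_0+tE+O(t^2)$ in $\mathcal C_k$ such that $\|E\|_{\Sigma_0}=1$ and its distance from $\mathcal C_{k-1}$ in this norm is $(1+o(1))t$.

Indeed, take $t=\sqrt{2\alpha'\log M/M}$ with $\alpha'>\alpha$. Under $\Sigma_t$, both $\Lambda$ and the log-likelihood ratio of $\Sigma_t$ to $\Sigma_0$ equal $(\alpha'+o_P(1))\log M$. A change of measure gives $P_{\Sigma_0}(\Lambda>\alpha\log M)\ge M^{-\alpha'-o(1)}$. Fatou's lemma and $\alpha'\downarrow\alpha$ then give (14).

For $k=1$, take $E$ proportional to $d(\phi)d(\phi)^H-I$. For $k\ge2$, put $r'=\min(r_0,k-1)$ and let $\mathcal X$ be the closure of the image of
$$(\theta,B)\mapsto D(\theta)BB^HD(\theta)^H,\qquad\theta\in\Theta^{k-1},\ B\in\mathbb C^{(k-1)\times r'}.$$
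This set is semialgebraic, and its dimension is the generic rank of this analytic map. Its nonsmooth part has smaller dimension and hence a null preimage. So almost every true $A_0$ has rank $r'$ and is a smooth point of $\mathcal X$, with tangent space $\mathcal L$ equal to the image of the differential.

Split matrices into blocks according to the range and kernel of $A_0$. Every element of $\mathcal L$ has zero kernel block, and $\mathcal L$ contains all Hermitian range blocks. Its off-diagonal blocks span a real space of dimension at most
$$k-1+2r'(k-1-r')<2r'(N-r').$$
This inequality is (5) if $r'=r$, and is immediate if $r'=k-1$.

The matrices $d(\phi)v^H+vd(\phi)^H$, with $\phi\in\Theta$ and $v$ in the range of $A_0$, span all off-diagonal blocks. One of them therefore lies outside $\mathcal L$. Let $E$ be its normalized component orthogonal to $\mathcal L$ in the $\Sigma_0$ inner product. Perturbing the scene and adding a source of amplitude $O(t)$ at $\phi$ gives a curve in $\mathcal C_k$ with tangent $E$.

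The matrix $E$ is orthogonal to $\mathcal L$, to every kernel block, and hence to $I$. Suppose that a candidate $\Sigma'$ with $k-1$ sources is within a small distance $u$ of $\Sigma_0$. By (4), truncating $A'$ to its $r'$ largest eigenvalues gives a point of $\mathcal X$ within $O(u)$ of $A_0$. The remainder is a kernel block up to $O(u^2)$. Consequently $\langle E,\Sigma'-\Sigma_0\rangle_{\Sigma_0}=O(u^2)$, which gives the required distance and proves (14).

*Optimization.* Misses increase with $\tau$ and false alarms decrease. Thus (13) and (14) extend to $\tau_M\sim\alpha\log M$ and give the first two assertions. For each small fixed $\gamma>0$, thresholds below $(\beta/2-\gamma)\log M$ lose a power of $M$. All larger thresholds incur at least the misses (13) with $\alpha=\beta/2-\gamma$. Comparing with $\alpha=\beta/2+\gamma$ and letting $\gamma\downarrow0$ gives the infimum. Thresholds above $(\beta/2+\gamma)\log M$ lose a constant factor, which proves (8). Q.E.D.

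## IV. Comparison of the Criteria

The MDL penalty in [1], [4] is $\frac12k(k+1)\log M$, so $\alpha=k$. Stirling's formula applied to the BPD penalty [1, Eq. (39)] gives
$$T(k)-T(0)=\sum_{l=0}^{k-1}\big(l+\tfrac12\big)\log M+O(1)=\tfrac12k^2\log M+O(1),$$
so $\alpha=k-\frac12$. The coefficient $k(k+1)/2$ in the appendix of [1] arises from replacing the mean of $l$ by $k/2$.

By (7), the number of snapshots needed for a given small error is asymptotically proportional to $\alpha$. Hence, for $k\ge2$ and under (5), the MDL and BPD penalties need
$$\frac{2k}\beta\qquad\text{and}\qquad\frac{2k-1}\beta\tag{15}$$
times as many snapshots as the best penalty. For two against three sources, the factors are $9$ and $7.5$. The AIC threshold is bounded, so by (14) its error decays more slowly than any power of $M$.

**Table 1. Values of $\beta$.**

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 11 | 19 |
|---|---|---|---|---|---|---|---|---|
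| $r=k,\ N\ge2k$ | 1 | 2/3 | 3/4 | 4/5 | 4/5 | 3/4 | 5/6 | 6/7 |
| $r=k,\ N=k+1$ | 1 | 2/3 | 3/4 | 4/5 | 4/5 | 3/4 | 10/13 | 18/23 |
| $r=1$, under (5) | 1 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |

The exponent is nondecreasing in $N$ and in $r$. To see this, note that increasing either one enlarges every $Y_m$. If $j$ drops, the new $\rho$ is at most $(j-1)/(k-2)\le j/(k-1)$. If $j$ stays the same and the new $h$ is $k-2$, then $Y_{j+1}$ is unchanged, so the old $h$ was also $k-2$.

The optimal coefficient therefore moves in the direction anticipated in [1], although it depends on $N$ only when there are few spare sensors. For $r=k\to\infty$, $\beta$ tends to $2n/(2n+1)$ when $n$ is fixed, and to $1$ when $N\ge2k$.

## V. Conclusions

For random scenes on a fixed uniform linear array, the single number (6) gives both the exponent of the smallest error between adjacent counts and the leading term of the best penalty. That penalty is at most $(\frac12+o(1))\log M$ for the added source, against $k\log M$ for MDL. Once three sources are possible, no detector improves on the order $M^{-1/3}$. Triples of width $M^{-1/6}$ already force this rate.

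The results are asymptotic in $M$ and assume global maximization of the likelihood. We have not evaluated $C_0$ and $m_0$. The best penalized test has the exponent of the Bayes rule, but we do not claim that the two errors are asymptotically equal.

## Appendix A: Proof of Proposition 1

Fix distinct nodes $z_l=e^{i\theta_l}$, with distances $d(l,l')=|z_l-z_{l'}|/2\le1$. Let $g$ be the product of the edge lengths of a minimum spanning tree, and put
$$g_*=\min_l\prod_{l'\ne l}d(l,l').$$
A star is a spanning tree, so $g\le g_*\le1$. Let $s_0\ge\dots\ge s_{k-1}$ be the singular values of $D(\theta)$.

For $X\in\mathbb C^{k\times r}$, with columns indexed from zero, let $G(X)$ be the real $2nr\times k$ matrix of the map
$$w\in\mathbb R^k\longmapsto\Big(s_b\sum_lz_l^aw_lX_{lb}\Big)_{0\le a<n,\ 0\le b<r}.$$
We need two lemmas. The norm of a polynomial means the largest modulus of its coefficients.

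**Lemma A.1.** *Let $f\ne0$ be real valued and real-affine in each row of $X$. Let $\tilde f\ne0$ be complex-affine in each row. On any fixed bounded set, for $0<s<1$,*
$$\int|f\tilde f|^{-s}\,dX\lesssim(\|f\|\,\|\tilde f\|)^{-s}.$$

*Proof.* Enlarge the set to a polydisc. First consider one row, with both norms equal to one. A factor with a sufficiently small linear part is bounded below and can be discarded. If one factor remains, the bound follows from local integrability of $|t|^{-s}$. If both remain, choose $\psi$ so that the gradient of $\operatorname{Re}(e^{i\psi}\tilde f)$ is orthogonal to that of $f$, and integrate in these two directions separately.

For several rows, integrate over the first. In the resulting bound, retain from each polynomial the coefficient, itself a polynomial in the other rows, that has the largest norm. Induction finishes the proof. Q.E.D.

**Lemma A.2.** *Assume (5), and let $X$ be uniform on the unit polydisc. For each $\gamma>0$ there is $c>0$, independent of the nodes, such that with probability at least $1/2$*
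$$g_*\,\sigma_{\min}(G(X))\ge c\,g^{1+\rho+\gamma}.$$

*Proof.* For small constants $c',c''$, to be chosen in that order, put
$$\kappa=c''g^{\gamma/(j+1)},\qquad\eta=c'\kappa^{j+1}g^{1+\rho}/g_*.$$
If $\sigma_{\min}(G)<\eta$, some $w$ has $\|w\|_\infty=1$ and $\|Gw\|\lesssim\eta$. Raising all smaller coordinates to modulus $\eta$ preserves this. Write $w_l=\omega_lw'_l$, where $\omega_l$ is a power of $1/2$ and $1\le|w'_l|<2$. There are at most $(2+\log_2(1/\eta))^k$ patterns $\omega$.

We show that for each fixed pattern, such a $w'$ exists with probability $O(\kappa)$. A union bound then proves the lemma for small $c''$.

*Step 1: normalized equations.* We use a weighted Leja ordering. Start with $f_0=1$. Choose a pivot $l_a$ that maximizes $\omega_l|f_a(z_l)|$, call the maximum $\mu_a$, and put
$$f_{a+1}(z)=f_a(z)(z-z_{l_a})/2,\qquad y_a(l)=\omega_lf_a(z_l)/\mu_a.$$
Then $1=\mu_0\ge\mu_1\ge\cdots$ and $|y_a(l)|\le1$. The matrix $(y_a(l_e))$ is triangular with diagonal entries of modulus one, so its leading blocks have bounded inverses.

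Call $(a,b)\in Y_{j+1}$ *active* if $\mu_as_b\ge\eta/\kappa$. Since $f_a$ has bounded coefficients, every active pair gives
$$\Big|\sum_ly_a(l)w'_lX_{lb}\Big|\lesssim\kappa.\tag{A.1}$$

Let $t_m$ be twice the number of pairs in $Y_{j+1}$ with $a<m$. The sequence $t_m$ is concave and $t_0=0$. For $j\ge1$, definition (6) gives $t_j=c_{j+1}-2\cdot\mathbf1_{\{j<n\}}\ge h$. Hence
$$m\le\rho\,t_m,\qquad0\le m\le j.\tag{A.2}$$

*Step 2: too many equations on too few nodes.* Let $1\le m\le\min(n,j+1)$, and suppose that all pairs with $a<m$ are active. Suppose also that a set $J$ of at most $t_m$ nodes contains $l_0,\dots,l_{m-1}$, and that $y_0,\dots,y_{m-1}$ are $O(\kappa)$ outside $J$.

Then (A.1) holds with the sums restricted to $J$. After dividing by one coordinate, the vectors $w'|_J$ have a $\kappa$-net of size $O(\kappa^{1-|J|})$. At each net point, the $t_m/2$ complex sums have a bounded joint density, by the triangular pivot blocks and the independence of the columns of $X$. The probability of a solution is therefore
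$$O(\kappa^{1-|J|+t_m})=O(\kappa).$$

Since $c_{j+1}\ge k$, this settles the case in which all of $Y_{j+1}$ is active. Otherwise, choose an inactive pair $(a_0,b_0)$ with $a_0$ minimal.

*Step 3: localization.* For $a<a_0$ put $\ell_a=\mu_{a+1}/(\kappa\mu_a)$. Let $J(\ell)$ be the set of nodes that have another node within distance $\ell$.

For $e\le a$, let $v_e$ be the combination of $y_0,\dots,y_a$ that equals one at $l_e$ and zero at the other pivots among $l_0,\dots,l_a$. Its coefficients are bounded. It is proportional to the vector of $\omega$-weighted values of $2f_{a+1}(z)/(z-z_{l_e})$. That vector has coefficient $\mu_a$ on $y_a$, so its only nonzero value at these pivots has modulus $\gtrsim\mu_a$. Therefore
$$|v_e(l)|\lesssim\frac{\mu_{a+1}}{\mu_a\,d(l,l_e)}=\frac{\kappa\ell_a}{d(l,l_e)},\qquad l\ne l_e.\tag{A.3}$$

If some such $l_e$ is outside $J(\ell_a)$, then (A.1) and (A.3) force $|X_{l_e0}|\lesssim\kappa$. This has probability $O(\kappa^2)$. If all these pivots lie in $J(\ell_a)$, then (A.3) shows that $y_0,\dots,y_a$ are $O(\kappa)$ outside it. Step 2 then applies whenever $|J(\ell_a)|\le t_{a+1}$. The only remaining case is
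$$|J(\ell_a)|>t_{a+1}\qquad\text{for all }a<a_0.\tag{A.4}$$

*Step 4: the remaining case is impossible.* For $0<\ell<1$, join nodes at distance at most $\ell$. Let $F+1$ be the number of components, and put $H=k-1-F$. Let $q$ be the number of components with at least two nodes. Let $P$ be the number of other nodes within $\ell$ of a fixed node attaining $g_*$. Finally, let $\nu=\#\{a<a_0:\ell_a\le\ell\}$. Then
$$|J(\ell)|=H+q,\qquad P\le H-(q-1)_+.$$
With all integrals taken over $(0,1)$ against $d\ell/\ell$,
$$\log\frac1g=\int H,\qquad\log\frac1{g_*}=\int P,\qquad\log\frac{\kappa^{a_0}}{\mu_{a_0}}\le\int\nu.\tag{A.5}$$

We also have
$$\log(1/s_b)\le O(1)+\int(b-F)_+.\tag{A.6}$$
To prove this, delete the tree edges in decreasing order of length. Choose $b+1$ nodes successively so that the first $t+1$ lie in different components after $t$ deletions. Each chosen node has at most $(b-F)_+$ other chosen nodes within $\ell$. Lagrange interpolation therefore bounds the inverse of their square Vandermonde matrix by a constant times $\exp\int(b-F)_+$. This matrix is a submatrix of $D(\theta)$, which gives (A.6).

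We claim that, at every scale $\ell$,
$$\nu+P+(b_0-F)_+\le(1+\rho)H.\tag{A.7}$$
If $b_0>F$, this follows from $P\le H$ and
$$\nu+b_0-F\le j-F\le\rho(k-1-F)=\rho H.$$
If $b_0\le F$ and $\nu=0$, it is immediate. If $b_0\le F$ and $\nu\ge1$, some $a\ge\nu-1$ has $\ell_a\le\ell$. Then (A.4) gives $q\ge1$ and $t_\nu\le H+q-1$. By (A.2), $\nu\le\rho H+q-1$. Adding $P\le H-q+1$ proves (A.7).

Integrating (A.7) and using (A.5) and (A.6), we obtain
$$\mu_{a_0}s_{b_0}\gtrsim\kappa^jg^{1+\rho}/g_*.$$
For small $c'$, this says that $(a_0,b_0)$ is active, a contradiction. Q.E.D.

*Proof of Proposition 1.* Suppose that a candidate with nodes $z'_1,\dots,z'_{k-1}$ is within $2\varepsilon$ of $\Sigma$. As in Prony's method, put $p(z)=\prod_m(z-z'_m)$. The coefficient vectors of $z^ap(z)$, $a<n$, are bounded and annihilate $A'$. With $V=(z_l^a)_{a<n,\,l\le k}$, inequality (4) gives
$$\|V\operatorname{diag}(p(z_l))SD^H\|\lesssim\varepsilon.$$
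All nodes lie on the unit circle. Hence, up to a common phase, $p(z_l)=e^{i(k-1)\theta_l/2}w_l$ with $w_l$ real. The identity
$$\sum_l\frac{p(z_l)}{\prod_{l'\ne l}(z_l-z_{l'})}=1$$
gives $\|w\|\gtrsim g_*$. Put $\Phi=\operatorname{diag}(e^{i(k-1)\theta_l/2})$, and let $U=(u_0,\dots,u_{k-1})$ contain the right singular vectors of $D$. Then
$$s_b\|V\operatorname{diag}(w)\Phi Su_b\|\lesssim\varepsilon,\qquad b<r.\tag{A.8}$$

Up to a constant in the probability, we may take $\theta$ uniform and $B$ standard complex Gaussian, retaining the event $\|B\|_F\le B_{\max}$. The complex Bartlett decomposition [16] gives $U^HSU=LL^H$, with $L$ lower trapezoidal of size $k\times r$. After random phases are attached to its columns, its nonzero entries are independent. Those below the diagonal are standard Gaussian, and $L_{bb}$ has density proportional to $|t|^{2(r-1-b)}e^{-|t|^2}$ on $\mathbb C$.

Let $R$ be an independent upper triangular matrix with unit diagonal and independent entries uniform on the unit disc above it. Put $X=\Phi ULR$. The map $(L,R)\mapsto LR$ is injective almost everywhere. Computed column by column, its real Jacobian is $\prod_b|L_{bb}|^{2(r-1-b)}$, which cancels the powers in the density of $L$. Thus **$X$ has a bounded density, uniformly in $\theta$**. It is also bounded on the retained event.

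Let $L_1$ be the top $r\times r$ block of $L$, and $U_1$ the first $r$ columns of $U$. Then
$$X=\Phi SU_1L_1^{-H}R,\qquad\det L_1=\det((\Phi U_1)^HX)=:\tilde f(X).$$
The matrix $L_1^{-H}R$ is upper triangular with norm $O(1/|\tilde f|)$. Since the $s_b$ decrease, (A.8) implies
$$g_*\,|\tilde f(X)|\,\sigma_{\min}(G(X))\lesssim\varepsilon.\tag{A.9}$$
By Cauchy–Binet, $\tilde f$ is complex-affine in each row and $\|\tilde f\|\gtrsim1$.

Every minor of $G$ is real-affine in each row of $X$. Let $\Gamma_m$ be the largest polynomial norm of an $m\times m$ minor, with $\Gamma_0=1$. Up to constants, $\sigma_{\min}(G)$ is the largest absolute $k$-minor divided by the largest absolute $(k-1)$-minor. Lemma A.2 shows that $\Gamma_k$ and $\Gamma_{k-1}$ are positive.

By Lemma A.1 with second factor one, that denominator is $\gtrsim\Gamma_{k-1}$ on three quarters of the unit polydisc. This set meets the set in Lemma A.2, and the numerator is always $O(\Gamma_k)$. Hence
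$$g_*\Gamma_k/\Gamma_{k-1}\gtrsim g^{1+\rho+\gamma}.$$

Choose a $k$-minor $f$ of norm $\Gamma_k$. On bounded sets, $\sigma_{\min}(G)\gtrsim|f|/\Gamma_{k-1}$. Lemma A.1 and Markov's inequality now give
$$P\big(\text{(A.9) holds and }\|B\|_F\le B_{\max}\mid\theta\big)\lesssim\varepsilon^sg^{-s(1+\rho+\gamma)}.$$
Finally, $E\,g^{-t}<\infty$ for $0<t<1$: sum over all spanning trees and integrate one leaf at a time. Since $s<\beta$, we can choose $\gamma$ with $s(1+\rho+\gamma)<1$. Q.E.D.

## Appendix B: Proof of Proposition 2

For $k=1$, condition on $N|B|^2\le\varepsilon$, an event of probability $\asymp\varepsilon$, and delete the source.

Let $k\ge2$. If (5) fails, put $j=\infty$ and $h=k-1$. In all cases put $f=k-1-h\in\{0,1\}$ and
$$Y=\{(a,b):0\le a<n,\ 0\le b<r,\ a+(b-f)_+<j\}.$$
This set is $Y_j$ if $f=0$, and $Y_{j+1}\setminus\{(j,0)\}$ if $f=1$. Thus $2|Y|\le h$.

*Step 1: matching equations.* Place $h+1$ sources at $\phi+\delta x_l$, and $h$ competing sources at $\phi+\delta y_l$. If $f=1$, both scenes share one more source, with any direction and with amplitude row $B_k$. Define
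$$u_l=\frac{e^{i\delta x_l}-1}{i\delta},\qquad v_l=\frac{e^{i\delta y_l}-1}{i\delta},\qquad q(t)=\prod_{l=1}^h(t-v_l).$$
These are analytic at $\delta=0$, where $u=x$ and $v=y$. Introduce the row vectors
$$m_a=\sum_{l=1}^{h+1}u_l^aB_l,\qquad\nu_a=\sum_{l=1}^{h+1}u_l^aq(u_l)B_l.$$
Define the competing amplitudes by requiring that $m'_a:=\sum_{l=1}^hv_l^aB'_l$ equal $m_a$ for $a<h$. Put $Z_b=m_{b-f}$ for $b\ge f$, and $Z_0=B_k$ if $f=1$. We impose
$$\mathcal F_{ab}:=\nu_aZ_b^H=0,\qquad(a,b)\in Y,\tag{B.1}$$
and require the matrix $Z$ with rows $Z_0,\dots,Z_{r-1}$ to be invertible.

Expand the steering vector as a polynomial about $e^{i\phi}$. With bounded column vectors $e_b,e'_a$,
$$DB=\sum_b\delta^{(b-f)_+}e_bZ_b,\qquad\Delta:=DB-D'B'=\sum_{a<n+f}\delta^{h+a}e'_a(m_{h+a}-m'_{h+a}).$$
Division by $q$ shows that $m_{h+a}-m'_{h+a}$ is a bounded combination of $\nu_0,\dots,\nu_a$.

Every term of $\Delta(DB)^H$ with $a+(b-f)_+<j$ vanishes. For $b<r$ this follows from (B.1). For $b\ge r$, equation (B.1) and the invertibility of $Z$ give $\nu_0=\dots=\nu_a=0$. The index $a=n$ causes no exception, because it occurs only when $f=1$, and then $j<n$. For finite $j$ we have $j\le h$, so
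$$A-A'=\Delta(DB)^H+DB\Delta^H-\Delta\Delta^H=O(\delta^{h+j}).\tag{B.2}$$
For $j=\infty$, we have $\Delta=0$ and $A=A'$.

*Step 2: a regular solution at $\delta=0$.* Fix $x_1<\dots<x_{h+1}$. Then $Z=U^TB$ for a real $k\times r$ matrix $U$ of rank $r$. Let $G_0(X)$ be the real $2|Y|\times(h+1)$ matrix of
$$w\mapsto\Big(\sum_{l=1}^{h+1}x_l^aw_lX_{lb}\Big)_{(a,b)\in Y}.$$
Equation (B.1) reads $G_0(BZ^H)w=0$, with $w_l=q(x_l)$.

Every maximal minor of $G_0$ is a nonzero polynomial in $X$. To see this, divide its columns into two classes for each $b$, both of size $\#\{a:(a,b)\in Y\}$. Set $X_{lb}$ equal to $1$ on the first class, $i$ on the second, and zero elsewhere. The minor becomes, up to sign, a product of real Vandermonde determinants.

Choose $X$ so that these minors and the leading principal minors of $U^TX$ are nonzero, and remain so under every sign change of the rows of $X$. Since $h+1>2|Y|$, the kernel of $G_0(X)$ contains a vector $w$ with no zero entry. After changing signs of rows of $X$, we may assume that $w$ alternates in sign. Its interpolating polynomial then has degree $h$ and $h$ distinct real roots $y_l$. Rescale $w$ so that this polynomial is monic.

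Factor $U^TX=LR$ into invertible lower and upper triangular matrices, and put $B=XR^{-1}$. Then $Z=L$ and $BZ^H=XR^{-1}L^H$. Multiplying $X$ on the right by an invertible upper triangular matrix performs invertible row operations on $G_0$. Hence (B.1) holds and $G_0(BZ^H)$ has full row rank. Scale $B$ down so that $B$ and $B'$ have Frobenius norm less than $B_{\max}$.

*Step 3: both scenes vary freely.* Variations of $y$ change $q$ by an arbitrary real polynomial of degree below $h$. Together with $q$, which lies in the kernel of $G_0$, these span all values on the $x_l$. Thus $\partial_y\mathcal F$ is onto. The solution set of (B.1) is therefore locally a manifold, and its projection to $(x,B)$ is a submersion.

Its projection to $(y,B')$ is also a submersion. It suffices to show that, for fixed $y$, variations of $(x,B)$ can prescribe the variations of $m_0,\dots,m_{h-1}$, of the shared row if present, and of $\mathcal F$.

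Varying $B$ prescribes $m_0,\dots,m_h$ and the shared row. The $Z_b$ occurring in (B.1) are among $m_0,\dots,m_{h-1}$ and that row. Since $\nu_0$ is $m_h$ plus lower moments, $m_h$ controls all the $\mathcal F_{0b}$.

Now hold $m_0,\dots,m_h$ and the shared row fixed, and vary $x$. Let $p(t)=\prod_l(t-x_l)$ at the base point. For $a\ge1$, let $q_a$ be the quotient of $t^aq(t)$ by $p(t)$; it is monic of degree $a-1$. The remainder has degree at most $h$ and contributes no variation. Hence
$$\dot{\mathcal F}_{0b}=0,\qquad\dot{\mathcal F}_{ab}=\sum_l\dot x_l\,p'(x_l)\,q_a(x_l)\,(BZ^H)_{lb}.$$
These expressions are invertible triangular combinations of the rows $(a-1,b)$ of $G_0(BZ^H)$, applied to the arbitrary real vector $(\dot x_lp'(x_l))_l$. They can therefore be prescribed freely, as required.

*Step 4: the random pair.* By the implicit function theorem, a fixed small ball parametrizes solutions of (B.1), smoothly in $\delta$ near zero. Draw a point uniformly from this ball. By Step 3, if the ball is small enough, $(x,B)$ and $(y,B')$ have bounded supports and densities bounded uniformly in $\delta$.

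Draw $\phi$ uniformly from an interval inside the interior of $\Theta$. Draw the common noise power and any shared direction uniformly, all independently. After integration over $\phi$, the two scenes have densities $O(\delta^{-h})$ and $O(\delta^{-(h-1)})$. Both laws are thus at most $C\delta^{-h}$ times the corresponding priors.

One detail arises when $r=k$, since $B'$ then has $k$ columns instead of $k-1$. Under Lebesgue measure, $B'B'^H$ has density proportional to its determinant, whereas a square factor gives a constant density [16]. The domination therefore still holds for the law of $\Sigma'$.

For finite $j$, choose $\delta$ to be a small multiple of $\varepsilon^{1/(h+j)}$ and use (B.2). For $j=\infty$, fix a small $\delta>0$. Q.E.D.

## References

[1] Manuscript on detecting and estimating coherent and noncoherent sources by Bayesian predictive densities, the starting point of this paper; equation numbers refer to it. Cf. C.-M. Cho and P. M. Djurić, *IEEE Trans. Signal Process.*, vol. 42, 1994.

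[2] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. ASSP*, vol. 33, 1985.

[3] L. C. Zhao, P. R. Krishnaiah, and Z. D. Bai, "On detection of the number of signals in presence of white noise," *J. Multivariate Anal.*, vol. 20, 1986.

[4] M. Wax, "Detection and localization of multiple sources via the stochastic signals model," *IEEE Trans. Signal Process.*, vol. 39, 1991.

[5] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[6] F. Haddadi, M. Malekmohammadi, M. M. Nayebi, and M. R. Aref, "Statistical performance analysis of MDL source enumeration in array processing," arXiv:0901.3196.

[7] A. Mariani, A. Giorgetti, and M. Chiani, "Model order selection based on information theoretic criteria: design of the penalty," arXiv:1910.03980.

[8] H. Rubin and J. Sethuraman, "Bayes risk efficiency," *Sankhyā A*, vol. 27, 1965.

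[9] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge Univ. Press, 2009.

[10] M. Drton, A. McCormack, and D. Windisch, "Asymptotics for model selection in probabilistic principal component analysis," arXiv:2608.23513.

[11] P. Liu and H. Zhang, "A theory of computational resolution limit for line spectral estimation," *IEEE Trans. Inform. Theory*, vol. 67, 2021.

[12] X. He, P. Liu, and J. Wang, "Two-point resolution in spectral super-resolution," arXiv:2605.04601.

[13] C. Wen, J. Lu, Q. Jiang, and C. K. Chui, "Fisher information and the minimum mean-square error for locating closely spaced point sources," arXiv:2610.32018.

[14] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. ASSP*, vol. 37, 1989.

[15] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

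[16] N. R. Goodman, "Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction)," *Ann. Math. Statist.*, vol. 34, 1963.
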